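\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pos}[2]{\langle #1,#2 \rangle}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Existence and Non-Existence of Pareto-Stable Matchings\\ in a Matching Market with Ties and Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we study a many-to-one matching market with ties, matroid constraints, and complete responsive preferences over sets of doctors. The weak core of this market always contains a Pareto optimal matching. We ask whether the set of weakly stable matchings always contains one, and we prove that it does not. Deciding whether such a Pareto-stable matching exists is $\Sigma_2^p$-complete, even for partition matroids of rank at most eight and explicitly listed preferences. When every hospital has $r \ge 5$ positions and evaluates the scores of its doctors by a common smooth function, existence is guaranteed if and only if this function is ordinally additive. On the positive side, we prove existence whenever each hospital has a capacity constraint and any responsive preference, or a strongly base orderable matroid and a separable preference, or any matroid and an additive preference.
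\end{abstract}

\section{Introduction}

Stability~\cite{GaleS62} and Pareto optimality are two basic requirements for a matching between doctors and hospitals. When preferences contain ties, the standard form of the first requirement is weak stability~\cite{Irving94}, which excludes a doctor and a hospital who would both strictly gain by being matched. A weakly stable matching need not be Pareto optimal. A matching with both properties is said to be Pareto-stable~\cite{Sotomayor11}.

Kamiyama~\cite{Kamiyama24} studied a market in which each hospital has a matroid constraint and a complete responsive preference over its feasible sets of doctors. Extending results of Bonifacio, Juarez, Neme, and Oviedo~\cite{BonifacioJNO24} for capacity constraints, he proved that the weakly stable matchings lie between the strong core and the weak core. Every matching in the strong core is Pareto optimal, but the strong core may be empty. The weak core always contains a Pareto optimal matching, because it is closed under Pareto improvements. This raises a question about the set in the middle. \emph{Does this market always have a Pareto-stable matching?} The closure argument does not answer it. A Pareto improvement may give a hospital one excellent doctor and one poor doctor in place of two average doctors, and the position of the poor doctor may then be claimed by a blocking pair.

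The following existence results are known. In a one-to-one market, Pareto improvements preserve weak stability, and so a Pareto-stable matching exists~\cite{ErdilE17,Sotomayor11}. Erdil and Ergin~\cite{ErdilE17}, Chen~\cite{Chen12}, Kamiyama~\cite{Kamiyama14}, and Domani\c{c}, Lam, and Plaxton~\cite{DomanicLP17} gave algorithms for markets with capacities, and Kamiyama~\cite{Kamiyama19} gave one for matroid constraints. These results compare sets by partial orders derived from the rankings of individuals. A complete preference admits more Pareto improvements than such a partial order. The closest earlier work is that of Kawase and Sato~\cite{KawaseS26}. They gave a weakly group strategy-proof mechanism that finds a Pareto-stable matching whenever every hospital's complete preference is represented by a gross substitutes (i.e., M$^\natural$-concave) function. This covers additive preferences under matroid constraints. They also showed that the output of their algorithm can be unstable if only the choice correspondences are induced by such functions.

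In this paper, we prove that the answer to the question is negative, and we identify conditions under which it is positive.
\begin{itemize}
\item
There is a market with partition matroids and no Pareto-stable matching (Theorem~\ref{theorem:example}). In this market, a hospital adds up the scores of its doctors, and it adds a fixed bonus if at least one of them has a high score.
\item
A Pareto-stable matching exists if each hospital has (i) a capacity constraint, or (ii) a strongly base orderable matroid and a separable preference, or (iii) a preference represented by an M$^\natural$-concave function (Theorem~\ref{theorem:existence}). The three kinds of hospitals may coexist. Kinds (i) and (ii) need no M$^\natural$-concave representation, and (ii) includes every hospital of rank at most two.
\item
Suppose that every hospital has $r \ge 5$ positions and evaluates the scores of their holders by a common smooth function $\Phi$. Then all such markets have a Pareto-stable matching if and only if $\Phi$ is ordinally additive (Theorem~\ref{theorem:characterization}).
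\item
If each hospital has a capacity constraint or an additive preference, then a Pareto-stable matching can be found in polynomial time (Theorem~\ref{theorem:algorithm}). For explicitly listed responsive preferences and partition matroids of rank at most eight, deciding existence is $\Sigma_2^p$-complete (Theorem~\ref{theorem:hardness}).
\end{itemize}
Thus, unlike the relations between stability and the core, the existence of a Pareto-stable matching holds for capacity constraints and does not extend to matroid constraints.

\section{Preliminaries}

We write $X + x$ for $X \cup \{x\}$, $X - x$ for $X \setminus \{x\}$, and $X \sd Y$ for the symmetric difference. By convention, $X + \emptyset = X - \emptyset = X$. We write $[z]$ for $\{1,2,\dots,z\}$.

\subsection{Matroids}

We use standard terminology for matroids (see, e.g., \cite{Schrijver03}). In a \emph{uniform matroid}, a set is independent if its size is at most a given capacity. In a \emph{partition matroid}, the ground set is divided into classes, and a set is independent if it has at most one element in each class.

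A matroid is \emph{strongly base orderable} if, for all bases $B,B'$, there is a bijection $\varphi \colon B \setminus B' \to B' \setminus B$ such that $(B \setminus X) \cup \varphi(X)$ is a base for every $X \subseteq B \setminus B'$. Gammoids have this property~\cite[Chapter~42]{Schrijver03}, and they include partition, laminar, and transversal matroids. By the symmetric exchange property, every matroid of rank at most two also has it.

Let $S$ be a finite set. A function $\omega \colon 2^S \to \mathbb{R} \cup \{-\infty\}$ is \emph{M$^\natural$-concave} if, for all $X,Y \subseteq S$ and $s \in Y \setminus X$, there is $s' \in (X \setminus Y) \cup \{\emptyset\}$ such that
\begin{equation} \label{eq:exchange}
\omega(X) + \omega(Y) \le \omega(X + s - s') + \omega(Y - s + s').
\end{equation}
For example, a function that is additive on the independent sets of a matroid and is $-\infty$ elsewhere is M$^\natural$-concave~\cite[Chapter~6]{Murota03}.

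\subsection{Setting}

We use the model of \cite{Kamiyama24}. A \emph{market} has a finite simple bipartite graph $G = (V,E)$ whose two sides are a set $D$ of doctors and a set $H$ of hospitals. For $F \subseteq E$ and $v \in V$, let $F(v)$ be the set of edges of $F$ incident to $v$. Each doctor $d$ has a complete and transitive preference $\succsim_d$ on $E(d) \cup \{\emptyset\}$ in which $\emptyset$ is strictly worst. Each hospital $h$ has a loopless matroid ${\bf M}_h = (E(h),\mathcal{I}_h)$ and a complete and transitive preference $\succsim_h$ on $\mathcal{I}_h$. Strict preference and indifference are denoted by $\succ_v$ and $\sim_v$. We identify an edge $e$ with $\{e\}$.

The preference of every hospital $h$ is assumed to be \emph{responsive}, i.e., the following conditions hold for all $I \in \mathcal{I}_h$ and $f \in I$.
\begin{description}
\item[(R1)] $I \succ_h I - f$.
\item[(R2)] If $e \in E(h) \setminus I$ and $I + e - f \in \mathcal{I}_h$, then $I + e - f \succsim_h I$ if and only if $e \succsim_h f$.
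\end{description}
We say that $\succsim_h$ is \emph{separable} if
\begin{equation} \label{eq:separable}
I \cup L \succsim_h J \cup L \iff I \succsim_h J
\end{equation}
for all pairwise disjoint $I,J,L$ such that $I \cup L, J \cup L \in \mathcal{I}_h$. Responsiveness implies \eqref{eq:separable} when $|I|,|J| \le 1$. Hence $\succsim_h$ is separable whenever ${\bf M}_h$ has rank at most two. We say that $\succsim_h$ is \emph{additive} if it compares independent sets by their total weights for some positive edge weights.

A \emph{matching} is a set $\mu \subseteq E$ such that $|\mu(d)| \le 1$ for all $d \in D$ and $\mu(h) \in \mathcal{I}_h$ for all $h \in H$.

Our negative results use the following class of markets. Let $\chi_k$ be the $k$th unit vector. An \emph{aggregator} is a function $\Phi \colon \mathbb{R}^r_{\ge 0} \to \mathbb{R}$ that is strictly increasing in each variable and satisfies
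\[
\Phi(x + s\chi_k) \ge \Phi(x + t\chi_\ell) \iff \Phi(s\chi_k) \ge \Phi(t\chi_\ell)
\]
whenever $x_k = x_\ell = 0$ and $s,t > 0$. Every symmetric strictly increasing function is an aggregator. In a \emph{$\Phi$-market}, each edge has a \emph{position} in $[r]$ and a positive \emph{score}. The matroid ${\bf M}_h$ is the partition matroid defined by the positions, some of which may have no edges. A hospital evaluates $I \in \mathcal{I}_h$ by $\Phi(x)$, where $x_k$ is the score of the edge of $I$ in position $k$, and $x_k = 0$ if this position is vacant. The definition of an aggregator makes these preferences responsive.

An aggregator $\Phi$ is \emph{smooth} if it is continuous on $\mathbb{R}^r_{\ge 0}$ and has continuous positive partial derivatives $\partial_k\Phi$ on $\mathbb{R}^r_{>0}$. It is \emph{ordinally additive} if there are strictly increasing functions $\phi_1,\dots,\phi_r \colon \mathbb{R}_{\ge 0} \to \mathbb{R}$ such that $\Phi(x)$ and $\sum_{k} \phi_k(x_k)$ induce the same ordering of $\mathbb{R}^r_{\ge 0}$.

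\subsection{Stable matchings}

An edge $e = (d,h) \in E \setminus \mu$ \emph{strongly blocks} a matching $\mu$ if $e \succ_d \mu(d)$ and one of the following conditions holds.
\begin{itemize}
\item $\mu(h) + e \in \mathcal{I}_h$.
\item There is $f \in \mu(h)$ such that $\mu(h) + e - f \in \mathcal{I}_h$ and $e \succ_h f$.
\end{itemize}
In a $\Phi$-market, this means that $d$ strictly prefers $e$, and that the position of $e$ is vacant or is held with a lower score. A matching is \emph{weakly stable} if no edge strongly blocks it. We denote the set of weakly stable matchings by $\mathcal{S}$. Breaking ties and applying the existence theorem of Fleiner~\cite{Fleiner03} shows that $\mathcal{S} \neq \emptyset$.

\subsection{Core and Pareto optimality}

A matching $\sigma$ \emph{dominates} a matching $\mu$ if $\sigma(v) \succsim_v \mu(v)$ for all $v \in V$, with strict preference for some $v$. Let $\mathcal{P}$ be the set of undominated, or \emph{Pareto optimal}, matchings. The matchings in $\mathcal{S} \cap \mathcal{P}$ are called \emph{Pareto-stable}.

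A matching is in the \emph{weak core} $\mathcal{C}$ if no non-empty coalition can, by matching within itself, make all its members strictly better off. It is in the \emph{strong core} $\mathcal{C}_S$ if no coalition can in this way make all its members weakly better off and one member strictly better off. The results of \cite{Kamiyama24} give $\mathcal{C}_S \subseteq \mathcal{S} \subseteq \mathcal{C}$. By considering the coalition $V$, we obtain
\[
\mathcal{C}_S \subseteq \mathcal{S} \cap \mathcal{P} \subseteq \mathcal{C} \cap \mathcal{P}.
\]
A matching that dominates a member of $\mathcal{C}$ is itself in $\mathcal{C}$. Thus, the last set is never empty.

\subsection{Useful lemmas}

The first two lemmas are used in the proof of existence.

\begin{lemma}[{See \cite[Section~6.4]{Murota03}}] \label{lemma:convolution}
Let $\omega_1,\dots,\omega_n$ be M$^\natural$-concave functions on $2^S$. Then their convolution, which maps $X$ to the maximum of $\sum_i \omega_i(X_i)$ over all pairwise disjoint sets $X_1,\dots,X_n$ with union $X$, is M$^\natural$-concave.
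\end{lemma}

\begin{lemma} \label{lemma:blocks}
Let $I,J$ be independent sets of a strongly base orderable matroid. Then $I \sd J$ can be partitioned into blocks, each having at most one element of $I$ and at most one element of $J$, such that $I \sd W$ is independent for every union $W$ of blocks.
\end{lemma}
\begin{proof}
Extend $I$ and $J$ to maximal independent subsets of $I \cup J$, and add to both the same base of the contraction by $I \cup J$. This gives bases $B \supseteq I$ and $B' \supseteq J$ with $B \setminus B' \subseteq I \setminus J$ and $B' \setminus B \subseteq J \setminus I$. Let $\varphi$ be the bijection for $B,B'$. The blocks are the pairs $\{e,\varphi(e)\}$ and the singletons formed by the other elements of $I \sd J$, all of which lie in $B \cap B'$. For $X := W \cap (B \setminus B')$, the set $I \sd W$ is contained in the base $(B \setminus X) \cup \varphi(X)$.
\end{proof}

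The next lemma is a form of the classical separability criterion of Leontief~\cite{Leontief47} (see also \cite{Debreu60}). We include a proof because we need it on the closed orthant. For a smooth aggregator $\Phi$, define $\rho_{k\ell} := \partial_k\Phi / \partial_\ell\Phi$ on $\mathbb{R}^r_{>0}$.

\begin{lemma} \label{lemma:Leontief}
Let $\Phi$ be a smooth aggregator with $r \ge 3$. If $\rho_{k\ell}$ does not depend on $x_m$ for all distinct $k,\ell,m \in [r]$, then $\Phi$ is ordinally additive.
\end{lemma}
\begin{proof}
Let ${\bf 1}$ be the all-one vector. For $t > 0$, define
\[
\psi_k(t) := \rho_{km}({\bf 1} + (t-1)\chi_k) \cdot \partial_m\Phi({\bf 1}),
\]
where $m \neq k$. The choice of $m$ is irrelevant, because $\rho_{km}/\rho_{km'} = \rho_{m'm}$ does not depend on $x_k$. For distinct $k,\ell,m$, evaluating $\rho_{k\ell} = \rho_{km}/\rho_{\ell m}$ at $x_m = 1$ gives $\rho_{k\ell}(x) = \psi_k(x_k)/\psi_\ell(x_\ell)$.

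Define $\phi_k(t) := \int_1^t \psi_k(s)\,ds$ and $\Psi(x) := \sum_k \phi_k(x_k)$. The change of variables $\xi_k = \phi_k(x_k)$ maps $\mathbb{R}^r_{>0}$ onto an open box. At each point of this box, the partial derivatives of $\Phi$ in the new variables are equal and positive. Hence the derivative of $\Phi$ along the segment from $\xi$ to $\xi'$ has the sign of $\sum_k (\xi'_k - \xi_k)$. Thus, $\Phi$ and $\Psi$ induce the same ordering of $\mathbb{R}^r_{>0}$.

Since $\Phi({\bf 1} - \chi_k) > \Phi({\bf 0})$, there is $\delta > 0$ with $\Phi({\bf 1} - \chi_k) > \Phi(\delta{\bf 1})$. It follows that $\phi_k(t) = \Psi({\bf 1} + (t-1)\chi_k) > \Psi(\delta{\bf 1})$ for all $t > 0$. Hence $\phi_k$ extends continuously to $0$. Finally, let $x,x' \in \mathbb{R}^r_{\ge 0}$ satisfy $\Psi(x) \ge \Psi(x')$. For every $\varepsilon > 0$ and all sufficiently small $\varepsilon' > 0$, we have $\Psi(x + \varepsilon{\bf 1}) > \Psi(x' + \varepsilon'{\bf 1})$, and so the same inequality holds for $\Phi$. Taking limits gives $\Phi(x) \ge \Phi(x')$. The converse follows by exchanging the roles of $\Phi$ and $\Psi$.
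\end{proof}

\section{Results}

We prove non-existence, existence, and the characterization in this order. Then we turn to computation.

\subsection{Non-existence}

All our negative results come from one construction. Let $\Phi$ be an aggregator with $r \ge 5$. Fix positive numbers
\[
\theta_k^0 < \theta_k^1 < \theta_k^2 \ \ (k = 1,2), \qquad
\theta_k^0 < \theta_k^1 \ \ (k = 3,4,5), \qquad
\theta_k \ \ (6 \le k \le r).
\]
We say that an edge in position $k \in [5]$ has \emph{level} $\ell$ if its score is $\theta_k^\ell$, and we define
\[
\widehat{\Phi}(\ell_1,\dots,\ell_5) := \Phi(\theta_1^{\ell_1},\dots,\theta_5^{\ell_5},\theta_6,\dots,\theta_r).
\]

\begin{lemma} \label{lemma:gadget}
Assume that, for both $s \in \{0,1\}$,
\begin{align}
\widehat{\Phi}(0,2,0,s,0) &> \widehat{\Phi}(2,1,0,s,1), \label{eq:A}\\
\widehat{\Phi}(2,0,1,s,0) &> \widehat{\Phi}(1,2,1,s,1), \label{eq:B}\\
\widehat{\Phi}(1,2,1,1,1) &> \widehat{\Phi}(2,2,1,0,1). \label{eq:C}
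\end{align}
Then some $\Phi$-market has no Pareto-stable matching.
\end{lemma}

Inequalities \eqref{eq:A} and \eqref{eq:B} say that position~2 matters more than position~1 when position~3 is held at the low level, and that the reverse is true at the high level. The market is arranged so that a hospital holding its best candidate in only one of positions 1 and 2 always holds it in the less important one. The hospitals $g_i$ below provide this feedback, as in the usual non-existence arguments for complementary preferences (see, e.g., \cite{HatfieldM05}).

\begin{proof}
The hospitals are $h_i$ and $g_i$ for $i \in \mathbb{Z}_6$. Let $\pos{i}{k}$ denote position $k$ of $h_i$. Define $N^+(i) := \{i+1,i+4\}$ and $N^-(i) := \{i-1,i+2\}$. Notice that $j \in N^+(i)$ if and only if $i \in N^-(j)$. For each $i$, there are seven doctors with the following edges. Each doctor is indifferent among her first choices.
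\[
\begin{array}{c|l|c}
\text{doctor} & \text{first choices} & \text{second choice} \\ \hline
a_i & \pos{i}{1},\ \pos{i+3}{4} & \\
b_i & \pos{i}{2},\ \pos{i+3}{4} & \\
c_i & \pos{i}{1},\ \pos{j}{5} \ (j \in N^-(i)) & \pos{i+3}{4} \\
d_i & \pos{i}{2},\ \pos{j}{5} \ (j \in N^+(i)) & g_i \\
p_i & \pos{i}{5},\ \pos{j}{1} \ (j \in N^-(i)),\ \pos{j}{2} \ (j \in N^+(i)) & \\
y_i & g_i & \pos{i}{3} \\
z_i & \pos{i}{3} &
\end{array}
\]
No doctor has two edges to one hospital, and so the graph is simple. The levels are as follows.
\[
\begin{array}{c|l|l|c}
\text{position} & \text{level } 0 & \text{level } 1 & \text{level } 2 \\ \hline
\pos{i}{1} & p_j \ (j \in N^+(i)) & c_i & a_i \\
\pos{i}{2} & p_j \ (j \in N^-(i)) & d_i & b_i \\
\pos{i}{3} & z_i & y_i & \\
\pos{i}{4} & c_{i+3} & a_{i+3},\ b_{i+3} & \\
\pos{i}{5} & c_j \ (j \in N^+(i)),\ d_j \ (j \in N^-(i)) & p_i &
\end{array}
\]
Both edges of $g_i$ are in position~1, where $d_i$ has score $2$ and $y_i$ has score $1$. For $k \ge 6$, position $\pos{i}{k}$ has a single candidate, who has score $\theta_k$ and no other edge.

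Assume that $\mu$ is Pareto-stable. A doctor who is the unique best candidate for some position is matched in $\mu$, since otherwise her edge to that position strongly blocks $\mu$. In particular, all of $a_i,b_i,p_i$ are matched, and all positions $\pos{i}{k}$ with $k \ge 6$ are filled.

First, we prove that $p_i$ holds $\pos{i}{5}$ for every $i$. Call a doctor \emph{displaced} if she is some $p_j$ holding a position numbered 1 or 2, or some $c_j$ or $d_j$ holding a position numbered 5. A displaced doctor holds one of her first choices. For each displaced doctor $x$, we define a doctor $x'$ as follows.
\begin{itemize}
\item
If $x$ holds $\pos{i}{1}$ (resp.\ $\pos{i}{2}$), then $x' := c_i$ (resp.\ $x' := d_i$). Since $x'$ has a higher score there than $x$, weak stability implies that $x'$ holds another of her first choices.
\item
If $x$ holds $\pos{i}{5}$, then $x' := p_i$. This doctor is matched elsewhere.
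\end{itemize}
In both cases, $x'$ is displaced, the position of $x$ is a first choice of $x'$, and $x'$ has a higher score there than $x$. If a displaced doctor exists, then the map $x \mapsto x'$ has a cycle. Moving $x'$ to the position of $x$ for every $x$ on this cycle gives a matching that dominates $\mu$. Thus, no doctor is displaced, and $p_i$ holds $\pos{i}{5}$ for every $i$.

At most one of $a_i,b_i$ holds $\pos{i+3}{4}$. Hence the positions of $a_i,b_i$ put each index $i$ into one of three types. We claim that the holders are as follows.
\[
\begin{array}{c|ccccc}
\text{type of } i & \pos{i}{1} & \pos{i}{2} & \pos{i+3}{4} & g_i & \pos{i}{3} \\ \hline
\mathrm{A} & a_i & d_i & b_i & y_i & z_i \\
\mathrm{B} & c_i & b_i & a_i & d_i & y_i \\
\mathrm{C} & a_i & b_i & c_i & d_i & y_i
\end{array}
\]
Among the first three positions, the one not held by $a_i$ or $b_i$ has only one remaining candidate, and she cannot hold anything else that is as good. Thus, she holds it. In type A, $y_i$ then holds $g_i$ and $z_i$ holds $\pos{i}{3}$, since otherwise they would block at a vacant position. In types B and C, $d_i$ has no first choice, and so she holds $g_i$. Consequently, $y_i$ holds $\pos{i}{3}$. This proves the claim.

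Assume that both $i$ and $i+3$ have type C. Exchange the positions of $a_i$ and $c_i$, and those of $a_{i+3}$ and $c_{i+3}$. No doctor becomes worse off. The levels at both $h_i$ and $h_{i+3}$ change from $(2,2,1,0,1)$ to $(1,2,1,1,1)$. By \eqref{eq:C}, the new matching dominates $\mu$, which is impossible.

Thus, we can choose a set $R$ consisting of one index of type A or B from each of the three pairs $\{i,i+3\}$. For $i \in R$, let $n(i)$ be the element of $R \cap N^+(i)$ if $i$ has type A, and the element of $R \cap N^-(i)$ if $i$ has type B. Let $Q \subseteq R$ be a cycle of the map $n$. For all $i \in Q$ simultaneously, make the following moves, where $j := n(i)$.
\begin{align*}
\text{Type A:} \quad & a_i \to \pos{i+3}{4}, \quad b_i \to \pos{i}{2}, \quad d_i \to \pos{j}{5}, \quad p_j \to \pos{i}{1}. \\
\text{Type B:} \quad & b_i \to \pos{i+3}{4}, \quad a_i \to \pos{i}{1}, \quad c_i \to \pos{j}{5}, \quad p_j \to \pos{i}{2}.
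\end{align*}
Each line permutes four doctors among their positions. Since $n$ is a permutation of $Q$, different indices move different doctors, and we obtain a matching. Every doctor who moves goes from a first choice to a first choice. For $i \in Q$ of type A, the levels at $h_i$ change from $(2,1,0,s,1)$ to $(0,2,0,s,0)$ for some $s \in \{0,1\}$. For $i \in Q$ of type B, they change from $(1,2,1,s,1)$ to $(2,0,1,s,0)$. The scores at all other hospitals are unchanged. By \eqref{eq:A} and \eqref{eq:B}, the new matching dominates $\mu$. This is a contradiction.
\end{proof}

\begin{theorem} \label{theorem:example}
There is a market with responsive preferences and partition matroids of rank at most five in which $\mathcal{S} \cap \mathcal{P} = \emptyset$.
\end{theorem}
\begin{proof}
Let $r = 5$. Define $\Phi(x) := 10 + \sum_k x_k$ if $\max_k x_k \ge 14$, and $\Phi(x) := \sum_k x_k$ otherwise. This function is symmetric and strictly increasing. Let the scores for positions $1,\dots,5$, in increasing order of level, be
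\[
(2,4,12), \quad (8,10,14), \quad (1,14), \quad (4,13), \quad (1,2).
\]
Then \eqref{eq:A}, \eqref{eq:B}, and \eqref{eq:C} read $28 + \theta_4^s > 25 + \theta_4^s$, $45 + \theta_4^s > 44 + \theta_4^s$, and $57 > 56$. Thus, Lemma~\ref{lemma:gadget} applies.
\end{proof}

\subsection{Existence}

\begin{theorem} \label{theorem:existence}
Assume that each hospital $h$ satisfies at least one of the following conditions.
\begin{description}
\item[(P1)] ${\bf M}_h$ is uniform.
\item[(P2)] ${\bf M}_h$ is strongly base orderable and $\succsim_h$ is separable.
\item[(P3)] $\succsim_h$ is represented by an M$^\natural$-concave function $u_h$ that is finite exactly on $\mathcal{I}_h$.
\end{description}
Then $\mathcal{S} \cap \mathcal{P} \neq \emptyset$.
\end{theorem}

Additive preferences satisfy (P3). The case where all hospitals satisfy (P3) is due to Kawase and Sato~\cite{KawaseS26}. The domain of Theorem~\ref{theorem:existence} is larger already in rank two. For example, take the partition matroid with classes $\{e_1,e_2,e_3\}$ and $\{f_1,f_2,f_3\}$. Compare sets by the sums of their indices, and break ties so that
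\[
\{e_1,f_2\} \succ_h \{e_2,f_1\}, \qquad \{e_2,f_3\} \succ_h \{e_3,f_2\}, \qquad \{e_3,f_1\} \succ_h \{e_1,f_3\}.
\]
This hospital satisfies (P2). Under (P3), inequality \eqref{eq:exchange} would force $u_h(\{e_i,f_j\})$ to have the form $x_i + y_j$, and adding the three comparisons would give $0 > 0$.

As in \cite{KawaseS26}, doctors will propose whole indifference classes, and hospitals will choose lexicographically. We keep all past proposals and treat different classes of one doctor as different persons, following the ideas of cumulative offers~\cite{HatfieldM05} and completions~\cite{HatfieldK15}. The main task is to prove that the resulting choice function is substitutable, although it need not come from a gross substitutes valuation.

A \emph{tier} of a doctor $d$ is an equivalence class of $\sim_d$ on $E(d)$. Let $T$ be the set of all tiers, and let $\pi(e)$ be the tier containing an edge $e$. Give the tiers $t \in T$ distinct powers of two $\tau(t)$ in such a way that a better tier of a doctor has a larger value. An \emph{assignment} is a set $\alpha \subseteq E$ that has at most one edge in each tier and satisfies $\alpha(h) \in \mathcal{I}_h$ for all $h \in H$.

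Partition $H$ into a set $H_1 = \{h_1,\dots,h_k\}$ of hospitals satisfying (P1) or (P2) and a set $H_2$ of hospitals satisfying (P3). Let $E_1$ be the set of edges incident to $H_1$. For an assignment $\alpha$, define
\[
\alpha_1 := \alpha \cap E_1, \qquad u(\alpha) := \sum_{h \in H_2} u_h(\alpha(h)), \qquad \tau(\alpha) := \sum_{e \in \alpha} \tau(\pi(e)).
\]
We compare assignments lexicographically: first by $\succsim_{h_1},\dots,\succsim_{h_k}$, then by $u$, and finally by $\tau$. For $A \subseteq T$, an assignment is \emph{optimal for $A$} if it is best among the assignments $\alpha$ with $\pi(\alpha) \subseteq A$. Since $\tau(\alpha)$ determines $\pi(\alpha)$, all optimal assignments use the same set of tiers. We denote this set by ${\sf Ch}(A)$.

\begin{lemma} \label{lemma:decomposition}
Let $\alpha,\beta$ be assignments, and define $K := \pi(\alpha_1) \cap \pi(\beta_1)$. Then there is a partition $\mathcal{Z}$ of $\alpha_1 \sd \beta_1$ satisfying the following conditions.
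\begin{description}
\item[(D1)]
For every $Z \in \mathcal{Z}$, each of $X_Z := \pi(Z \cap \alpha) \setminus K$ and $Y_Z := \pi(Z \cap \beta) \setminus K$ has at most one element. If $h \in H_1$ satisfies {\rm (P1)}, then so does each of $Z \cap \alpha(h)$ and $Z \cap \beta(h)$.
\item[(D2)]
For every union $W$ of members of $\mathcal{Z}$, the set $\alpha_1 \sd W$ is an assignment. Its set of tiers is the disjoint union of $K$, the sets $Y_Z$ with $Z \subseteq W$, and the sets $X_Z$ with $Z \not\subseteq W$.
\item[(D3)]
Let $Z \in \mathcal{Z}$, and let $W$ be a union of other members. Then every $h \in H_1$ compares $(\alpha_1 \sd (W \cup Z))(h)$ with $(\alpha_1 \sd W)(h)$ in the same way as it compares $Z \cap \beta(h)$ with $Z \cap \alpha(h)$.
\end{description}
\end{lemma}
\begin{proof}
For each $h \in H_1$, divide $\alpha(h) \sd \beta(h)$ into blocks. If $h$ satisfies (P1), then we use a single block. Otherwise, we use the blocks of Lemma~\ref{lemma:blocks}. Form a directed graph whose nodes are the tiers and the blocks. An edge $e \in \beta_1 \setminus \alpha_1$ is an arc from $\pi(e)$ to its block, and an edge $e \in \alpha_1 \setminus \beta_1$ is an arc from its block to $\pi(e)$. By flow decomposition, the arcs can be partitioned into simple directed cycles and simple directed paths, where each path starts at a node whose out-degree exceeds its in-degree and ends at a node whose in-degree exceeds its out-degree. Let $\mathcal{Z}$ be this partition. If a node has exactly one entering arc and one leaving arc, then they belong to the same member of $\mathcal{Z}$.

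A tier in $K$ is isolated or has one entering arc and one leaving arc. A tier outside $K$ has at most one incident arc. Hence an element of $Y_Z$ is the first node of a path $Z$, and an element of $X_Z$ is its last node. Furthermore, $Z$ visits each block at most once. This proves (D1).

It also follows that $\alpha_1 \sd W$ has exactly one edge in each tier in $K$ and at most one edge in each other tier, and that its set of tiers is as stated in (D2). It remains to check independence at $h \in H_1$. If $h$ does not satisfy (P1), then $W(h)$ is a union of blocks, and Lemma~\ref{lemma:blocks} applies. Assume that $h$ satisfies (P1). Its block cannot be both the first node of a path and the last node of a path. Thus, the numbers $|Z \cap \beta(h)| - |Z \cap \alpha(h)|$ are all non-negative or all non-positive. Hence $|(\alpha_1 \sd W)(h)|$ lies between $|\alpha(h)|$ and $|\beta(h)|$. This proves (D2).

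The first two sets in (D3) are independent, and they are obtained by adding a common disjoint set to $Z \cap \beta(h)$ and $Z \cap \alpha(h)$. Thus, (D3) follows from \eqref{eq:separable}, which holds by separability under (P2), and by (D1) and responsiveness under (P1).
\end{proof}

We call $Z \in \mathcal{Z}$ \emph{neutral} if $Z \cap \beta(h) \sim_h Z \cap \alpha(h)$ for all $h \in H_1$. Otherwise, consider the first hospital $h$ in $H_1$ that is not indifferent. We call $Z$ \emph{positive} if $h$ prefers $Z \cap \beta(h)$, and \emph{negative} if $h$ prefers $Z \cap \alpha(h)$. Applying (D2) and (D3) with $W = \emptyset$ and with $W = (\alpha_1 \sd \beta_1) \setminus Z$ gives the following fact.
\begin{description}
\item[(D4)]
If $Z$ is positive, then the assignment $\alpha_1 \sd Z$ is strictly better than $\alpha$. If $Z$ is negative, then the assignment $\beta_1 \sd Z$ is strictly better than $\beta$.
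\end{description}

\begin{lemma} \label{lemma:substitutes}
For every $A \subseteq T$ and every $t \in T \setminus A$, we have ${\sf Ch}(A + t) \subseteq {\sf Ch}(A) + t$.
\end{lemma}
\begin{proof}
Let $\alpha$ and $\beta$ be optimal for $A$ and $A + t$, respectively. If $t \notin \pi(\beta)$, then $\beta$ is optimal for $A$, and we are done. Thus, we assume that $\beta$ has an edge $e^*$ in $t$. This is the only edge of $\alpha \cup \beta$ in $t$. Take $K$ and $\mathcal{Z}$ from Lemma~\ref{lemma:decomposition}. If $Z \in \mathcal{Z}$ does not contain $e^*$, then $\pi(\alpha_1 \sd Z) \subseteq A$ and $\pi(\beta_1 \sd Z) \subseteq A + t$. By (D4), every such $Z$ is neutral.

Let $\Gamma$ be the set of assignments $\gamma \subseteq \alpha \cup \beta$ such that $\gamma_1 = \alpha_1 \sd W$ for some union $W$ of members of $\mathcal{Z}$. Then $\alpha,\beta \in \Gamma$. If $e^* \notin \gamma$, then $\gamma_1 \sd \alpha_1$ is a union of neutral members. If $e^* \in \gamma$, then $\gamma_1 \sd \beta_1$ is a union of neutral members. Repeated use of (D3) gives, for all $\gamma \in \Gamma$ and $h \in H_1$,
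\begin{equation} \label{eq:indifferent}
\gamma(h) \sim_h \alpha(h) \ \text{ if } t \notin \pi(\gamma), \qquad
\gamma(h) \sim_h \beta(h) \ \text{ if } t \in \pi(\gamma).
\end{equation}

For $X \subseteq T \setminus K$, define
\[
\omega(X) := \max\{u(\gamma) \mid \gamma \in \Gamma, \ \pi(\gamma) = X \cup K\},
\]
where $\max \emptyset = -\infty$. No edge of $(\alpha \cup \beta) \setminus E_1$ belongs to a tier in $K$. Furthermore, $\pi$ is injective on each $E(h)$ because $G$ is simple. Thus, by (D2), $\omega$ is the convolution of the following functions, each of which is $-\infty$ where no value is specified.
\begin{itemize}
\item For each $Z \in \mathcal{Z}$, the function that is $0$ at $X_Z$ and at $Y_Z$.
\item For each $h \in H_2$, the function that maps $\pi(I)$ to $u_h(I)$ for $I \subseteq \alpha(h) \cup \beta(h)$.
\end{itemize}
The former are M$^\natural$-concave since $|X_Z|,|Y_Z| \le 1$, and the latter are restrictions of M$^\natural$-concave functions. By Lemma~\ref{lemma:convolution}, $\omega$ is M$^\natural$-concave.

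Assume that there is $s \in \pi(\beta) \setminus (\pi(\alpha) + t)$. Apply \eqref{eq:exchange} to $X = \pi(\alpha) \setminus K$ and $Y = \pi(\beta) \setminus K$. We obtain $s' \in (X \setminus Y) \cup \{\emptyset\}$ and $\alpha',\beta' \in \Gamma$ such that
\[
\pi(\alpha') = \pi(\alpha) + s - s', \qquad \pi(\beta') = \pi(\beta) - s + s', \qquad u(\alpha') + u(\beta') \ge u(\alpha) + u(\beta).
\]
Here $\pi(\alpha') \subseteq A$ and $t \in \pi(\beta') \subseteq A + t$. By \eqref{eq:indifferent} and optimality, $u(\alpha') \le u(\alpha)$ and $u(\beta') \le u(\beta)$. Thus, both are equalities. Since the sets of tiers have changed, optimality now gives $\tau(\alpha') < \tau(\alpha)$ and $\tau(\beta') < \tau(\beta)$. This contradicts $\tau(\alpha') + \tau(\beta') = \tau(\alpha) + \tau(\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:existence}]
Start with $A := \emptyset$. While some doctor has no tier in ${\sf Ch}(A)$ and has a tier outside $A$, add her best tier outside $A$ to $A$. By Lemma~\ref{lemma:substitutes}, a tier in $A \setminus {\sf Ch}(A)$ is never chosen later. Hence, among the tiers of a doctor, only the one added last can belong to ${\sf Ch}(A)$. The procedure stops after at most $|E|$ iterations. Let $\mu$ be optimal for the final set $A$. Then $\mu$ is a matching, and all tiers of an unmatched doctor are in $A$. Thus, $\pi(e) \in A$ for every doctor $d$ and every edge $e \in E(d)$ with $e \succsim_d \mu(d)$.

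Assume that $e = (d,h)$ strongly blocks $\mu$. Then $\pi(e) \in A \setminus \pi(\mu)$. Either $\mu + e$ or $\mu + e - f$, for some $f \in \mu(h)$ with $e \succ_h f$, is an assignment with tiers in $A$. By responsiveness, it is strictly better for $h$, and it is the same for all other hospitals. This contradicts the optimality of $\mu$. Hence $\mu \in \mathcal{S}$.

Assume that a matching $\sigma$ dominates $\mu$. Then $\sigma$ is an assignment with $\pi(\sigma) \subseteq A$. Every hospital weakly prefers $\sigma$. Furthermore, $\tau(\sigma) \ge \tau(\mu)$, with strict inequality if some doctor strictly prefers $\sigma$. Thus, $\sigma$ is a strictly better assignment than $\mu$, which is again a contradiction. Hence $\mu \in \mathcal{P}$.
\end{proof}

\subsection{Characterization}

The next theorem shows that the bonus in Theorem~\ref{theorem:example} plays no special role. With at least five positions, every smooth departure from additivity leads to non-existence in some market.

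\begin{theorem} \label{theorem:characterization}
Let $\Phi$ be a smooth aggregator with $r \ge 5$. Then every $\Phi$-market has a Pareto-stable matching if and only if $\Phi$ is ordinally additive.
\end{theorem}
\begin{proof}
Assume that $\Phi$ is ordinally additive. Give an edge with position $k$ and score $s$ the weight $\phi_k(s) - \phi_k(0)$. These weights show that all hospitals have additive preferences, and so Theorem~\ref{theorem:existence} applies.

Assume that $\Phi$ is not ordinally additive. By Lemma~\ref{lemma:Leontief}, after renumbering the positions, there are $x,x' \in \mathbb{R}^r_{>0}$ that differ only in the third coordinate and satisfy $x_3 < x'_3$ and $\rho_{12}(x) \neq \rho_{12}(x')$. By exchanging positions 1 and 2 if necessary, we can choose $\lambda$ with $\rho_{12}(x) < \lambda < \rho_{12}(x')$. Choose $\kappa > \rho_{14}(x')$. For small $\varepsilon > 0$, let the scores for positions $1,\dots,5$ be
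\[
(x_1,\ x_1 + \varepsilon^2,\ x_1 + \varepsilon), \quad
(x_2,\ x_2 + \varepsilon^2,\ x_2 + \lambda\varepsilon), \quad
(x_3,\ x'_3), \quad
(x_4,\ x_4 + \kappa\varepsilon), \quad
(x_5,\ x_5 + \varepsilon^2),
\]
and let $\theta_k := x_k$ for $k \ge 6$. The left-hand sides of \eqref{eq:A}, \eqref{eq:B}, and \eqref{eq:C} minus their right-hand sides are, up to terms $o(\varepsilon)$,
\[
\varepsilon\bigl(\lambda\,\partial_2\Phi(x) - \partial_1\Phi(x)\bigr), \qquad
\varepsilon\bigl(\partial_1\Phi(x') - \lambda\,\partial_2\Phi(x')\bigr), \qquad
\varepsilon\bigl(\kappa\,\partial_4\Phi(x') - \partial_1\Phi(x')\bigr).
\]
All three coefficients are positive. Thus, Lemma~\ref{lemma:gadget} applies when $\varepsilon$ is sufficiently small.
\end{proof}

Some lower bound on $r$ is necessary. If $r \le 2$, then every hospital satisfies (P2), and existence holds for every aggregator. We do not know whether Theorem~\ref{theorem:characterization} holds for $r \in \{3,4\}$.

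\subsection{Computation}

Under capacity constraints, the rankings of individual doctors are enough to find one matching that is Pareto-stable for all complete responsive preferences at once.

\begin{theorem} \label{theorem:algorithm}
Assume that $H$ is partitioned into $H_1$ and $H_2$. For each hospital in $H_1$, we are given a capacity constraint and its ranking of single edges. For each hospital in $H_2$, we are given an independence oracle and rational weights defining an additive preference. Then we can find in polynomial time a matching that is Pareto-stable for all responsive preferences of the hospitals in $H_1$ that agree with the given rankings.
\end{theorem}
\begin{proof}
For $h \in H_1$, give each edge $e \in E(h)$ the weight $|\{f \in E(h) \mid e \succsim_h f\}|$, and call the resulting additive preferences \emph{auxiliary}. Fix any responsive preferences that agree with the rankings, and call them \emph{true}. Let $\alpha$ and $\beta$ be optimal for $A \subseteq T$ under the true and the auxiliary preferences, respectively.

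The partition $\mathcal{Z}$ constructed in Lemma~\ref{lemma:decomposition} does not depend on the preferences of the hospitals. By (D1), whether a member is positive, negative, or neutral depends only on the rankings. By (D4), no member is positive since $\alpha$ is optimal, and no member is negative since $\beta$ is optimal. Hence (D3) gives $\alpha(h) \sim_h \beta(h)$ for all $h \in H_1$ under both kinds of preferences. The optimality of both assignments then gives $u(\alpha) = u(\beta)$ and $\tau(\alpha) = \tau(\beta)$. Thus, $\beta$ is also optimal under the true preferences.

Consequently, a run of the procedure in the proof of Theorem~\ref{theorem:existence} for the auxiliary preferences is also a valid run for the true preferences. The auxiliary comparison is lexicographic in $|H_1| + 2$ linear functions, which can be combined into one weight function of polynomial bit length. Assignments are the common independent sets of the direct sum of the matroids ${\bf M}_h$ and the partition matroid defined by the tiers. Thus, each iteration is a weighted matroid intersection problem, which is solvable in polynomial time~\cite[Chapter~41]{Schrijver03}.
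\end{proof}

For general matroids, non-emptiness of $\mathcal{C}_S$ can be decided in polynomial time~\cite{Kamiyama24}, and $\mathcal{C} \cap \mathcal{P}$ is always non-empty. The set between them behaves differently.

\begin{theorem} \label{theorem:hardness}
Deciding whether $\mathcal{S} \cap \mathcal{P} \neq \emptyset$ is $\Sigma_2^p$-complete for markets with partition matroids of rank at most eight, where each responsive preference $\succsim_h$ is given as an explicit ranking of $\mathcal{I}_h$.
\end{theorem}
\begin{proof}
Membership in $\Sigma_2^p$ follows from the definitions. For hardness, we use the following $\Sigma_2^p$-complete problem~\cite{Stockmeyer76}. Given a 3-CNF formula in variables $x_1,\dots,x_m$ and an integer $n \le m$, decide whether some truth assignment to $x_1,\dots,x_n$ has no satisfying extension. We may assume that every variable occurs in the formula. We introduce one more variable $x_0$.

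We first construct a market $\mathcal{N}$. Some of its hospitals are called \emph{judges}. Each judge $h$ has a set of at most four variables and a function $q_h$ of these variables with values in $\{0,1\}$.
\begin{itemize}
\item One judge $h^*$ has the function $x_0$.
\item For each $i \in [n]$, two judges have the functions $x_i$ and $1 - x_i$.
\item For each clause, one judge has the function that is $1$ exactly when $x_0 = 0$ or the clause is satisfied.
\end{itemize}
A judge has a \emph{left} position and a \emph{right} position for each of its variables. For each $x_i$, arrange all positions for $x_i$ in a cyclic order, and insert a new hospital with one position between every two consecutive ones. Between every two consecutive positions of the resulting cycle, put a \emph{ring doctor} who has these two positions as tied first choices. Each inserted hospital is indifferent between its two doctors.

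There are exactly two ways to match all ring doctors of $x_i$ to first choices, and we identify them with $x_i = 0$ and $x_i = 1$. At a judge, the left and right edges used for $x_i = 0$ have scores $6i+5$ and $6i+1$. Those used for $x_i = 1$ have scores $6i+2$ and $6i+4$. One more doctor $d^*$ has a single edge, of score $3$, to the left position of $h^*$. A judge $h$ compares independent sets first by total score and then by $q_h$, where $q_h$ is taken to be $0$ on sets that do not come from a truth assignment. The scores at a judge are positive and distinct, and so its preference is responsive. Finally, a hospital $g^*$ with one position is the second choice of every ring doctor and the only choice of a new doctor $y$. It ranks all ring doctors equally and above $y$. The graph is simple, and the market has polynomial size.

We claim that $\mathcal{N}$ has a Pareto-stable matching containing $(y,g^*)$ if and only if the given instance is a yes-instance. For $x \in \{0,1\}^{m+1}$, let $\mu_x$ consist of $(y,g^*)$ and the edges encoding $x$. If a weakly stable matching contains $(y,g^*)$, then every ring doctor has a first choice, since otherwise she would block with $g^*$. Hence this matching is some $\mu_x$. In $\mu_x$, only $d^*$ lacks a first choice. Thus, $\mu_x$ is weakly stable if and only if $x_0 = 0$.

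Assume that $x_0 = 0$. A matching that dominates $\mu_x$ gives first choices to $y$ and to all ring doctors, and so it is some $\mu_{x'}$. The total score at each judge is the same in both matchings. Hence $\mu_{x'}$ dominates $\mu_x$ exactly when no $q_h$ decreases and some $q_h$ increases. This happens exactly when $x'_0 = 1$, $x'_i = x_i$ for all $i \in [n]$, and $x'$ satisfies the formula. This proves the claim.

Let $\mathcal{B}$ be the market of Theorem~\ref{theorem:example}. Take six copies $\mathcal{N}_i$ of $\mathcal{N}$, and identify the doctor $y$ of $\mathcal{N}_i$ with the doctor $y_i$ of $\mathcal{B}$. She strictly prefers the hospital $g^*_i$ of $\mathcal{N}_i$ to her two choices in $\mathcal{B}$.

Assume that the combined market has a Pareto-stable matching $\mu$. If $\mu$ contains none of the edges $(y_i,g^*_i)$, then every edge of $\mu$ incident to a vertex of $\mathcal{B}$ lies in $\mathcal{B}$. A strongly blocking edge or a Pareto improvement in $\mathcal{B}$ would then give one in the combined market. Thus, $\mu$ restricts to a Pareto-stable matching of $\mathcal{B}$, which is impossible. Hence $\mu$ contains some $(y_i,g^*_i)$. For the same reason, its restriction to $\mathcal{N}_i$ is Pareto-stable. By the claim, we have a yes-instance.

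Conversely, assume that we have a yes-instance. In each $\mathcal{N}_i$, take a Pareto-stable matching containing $(y_i,g^*_i)$. Let $\mathcal{B}'$ be obtained from $\mathcal{B}$ by deleting all $y_i$. In $\mathcal{B}'$, the only edge at $h_i$ that earns the bonus is that of $b_i$. Giving this edge the weight $24$ and every other edge its score shows that all preferences in $\mathcal{B}'$ are additive. By Theorem~\ref{theorem:existence}, $\mathcal{B}'$ has a Pareto-stable matching. The union of these seven matchings is weakly stable, since each $y_i$ has her unique first choice. A matching that dominates the union contains all edges $(y_i,g^*_i)$. Hence it splits into matchings of $\mathcal{B}'$ and the markets $\mathcal{N}_i$, and it gives a Pareto improvement in one of them. This is impossible, and so the union is Pareto-stable.
\end{proof}

\end{document}
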